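# Temporal Datalog Materialisation with Future Dependencies: A Dichotomy for Program Skeletons

Claude

*Autonomous unpublished manuscript*

## Abstract

In event recognition, new evidence often changes the interpretation of earlier events, and thereby what holds now. Rules that express this recurse both backwards and forwards in time. Streaming Trigger Graphs, a recent materialisation technique for Temporal Datalog with stratified negation, exclude such rules, and their correctness theorem gives no resource bound. We study safe, temporally stratified programs with arbitrary time offsets, evaluated over the part of an ordered stream read so far. We identify a polynomial-time checkable condition, *tameness*, that admits unbounded recursion in both directions. Every tame program can be compiled into one without future dependencies. For a fixed tame program, the resulting trigger graph yields the current facts with memory and time per step polynomial in the number of objects seen, whatever the length of the stream. Tameness is optimal among conditions that inspect only a program's skeleton, i.e., its intensional atoms with their offsets and signs. Every skeleton that is not tame belongs to a program requiring exponential memory.

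## 1 Introduction

Composite event recognition derives high-level situations from a stream of time-stamped facts. Since the stream does not end, the cost of processing a time-point should not grow with the number of time-points already processed.

Rule-based stream reasoners usually achieve this by restricting the flow of information. *Forward-propagating* programs forbid conditions on later time-points (Ronca et al. 2018b). For such programs with temporally stratified negation, Mantenoglou (2026) introduced Streaming Trigger Graphs (STGs), building on the trigger graphs of Tsamoura et al. (2021). The main result of that paper, its Theorem 3, states that the algorithm STGmat constructs an STG, i.e., a graph whose nodes hold exactly the derivable facts.

This result has two limitations. It does not bound the number of nodes in memory, which can grow with time even for a single object. It also excludes patterns such as the following: a warning casts suspicion on a device since its last repair, the suspicion passes to devices that it contacted in that period, and those devices are still suspect now. Reasoning with a fixed delay and window (Ronca et al. 2018a; 2022) does not help, because the derivation may travel arbitrarily far into the past before it returns.

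We address both limitations for safe, temporally stratified programs over ordered streams. Let $M_t$ be the perfect model on the timeline $1,\dots,t$, and let $n$ be the number of objects seen. All bounds are for a fixed program.

We make three **contributions**. **First**, we define *tame* programs, which strictly include the forward-propagating ones, and compile each of them into a forward-propagating program that computes the most recent facts of $M_t$ (Theorem 1). **Second**, we construct STGs with $n^{O(1)}$ memory and time per step (Theorem 2). With an archive of the past, the whole model of a tame program can be maintained, retractions included, in time $n^{O(1)}$ per step and per changed fact (Theorem 3). **Third**, we show that every skeleton that is not tame belongs to a program needing $2^{\Omega(n)}$ bits, even with randomisation (Theorem 4). Thus tameness characterises the skeletons for which future dependencies can always be eliminated.

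## 2 Background

### 2.1 Logic Programming

A ground program is *stratified* if its atoms can be arranged in strata $1,2,\dots$ so that no rule has a positive condition above its head, or a negated condition at or above its head. Its *perfect model* is obtained by taking least models stratum by stratum (Przymusinski 1988). An atom *depends* on itself and on everything that the conditions of its rules depend on.

We use two standard properties. An atom is true iff the body of one of its rules is true, and its value is determined by the rules of the atoms it depends on. We also need the following folklore fact.

**Lemma 1 (Freezing).** *Let $M$ be the perfect model of a stratified ground program, and let $Z$ be a set of atoms. Freezing $Z$, i.e., replacing the rules with heads in $Z$ by the facts $M\cap Z$, preserves the perfect model.*

*Proof.* Let $M'$ be the new perfect model, and suppose that it agrees with $M$ below some stratum. On that stratum, $M$ is closed under the new rules, so $M'\subseteq M$. A deleted rule whose body holds in $M'$ therefore has its head in $M\cap Z\subseteq M'$. Hence $M'$ is closed under the old rules, and $M\subseteq M'$. ∎

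### 2.2 Temporal Datalog

Time-points are positive integers, and objects come from an infinite set. A rule has the form

$$p_0(\boldsymbol X_0,T)\leftarrow[\mathsf{not}]\,p_1(\boldsymbol X_1,T{+}k_1),\dots,[\mathsf{not}]\,p_m(\boldsymbol X_m,T{+}k_m),$$

where the $\boldsymbol X_j$ are tuples of objects and object variables, and the *offsets* $k_j$ are arbitrary integers. Rules are *safe*: each object variable occurs in a positive condition. Predicates that occur in heads are *intensional*, and the others are *extensional*. For a program $P$, we let $N$ be the number of intensional predicates and fix $K\ge1$ with $|k_j|\le K$ for all offsets.

A *stream* $S$ contains finitely many extensional facts per time-point. For a set of facts $I$, we write $I[a,b]$ and $I(a,b]$ for its restrictions to these time intervals.

**Definition 1 (Dependency Graph and Skeleton).** The *dependency graph* of $P$ has the intensional predicates as vertices. Each intensional condition $p_j$ of a rule contributes an edge $p_0\to p_j$ of weight $k_j$, which is *negated* if the condition is. A *past cycle* has negative total weight, and a *future cycle* has positive total weight. Predicates in the same strongly connected component are *mutually recursive*.

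The *skeleton* of $P$ is obtained by erasing object arguments and extensional conditions, keeping repeated conditions, and discarding rules whose body becomes empty.

Throughout, we assume that **no closed walk of weight zero contains a negated edge**. Temporal stratification (Nomikos et al. 2005) implies this, since such a walk gives a cycle through negation once objects are erased and time is grounded. If, in addition, no offset is positive, we obtain the language Temporal Datalog$^{\rightarrow}_{\ominus}$ of Mantenoglou (2026), which we abbreviate as TD$^\rightarrow$.

Let $P_{\le t}$ contain the ground instances of $P$ whose heads have time-points in $[1,t]$. By our assumption, the finite graph of dependencies between predicate/time-point pairs has no cycle through negation. Hence $P_{\le t}$ is stratified.

**Definition 2 (Reasoner).** $M_t$ is the perfect model of $P_{\le t}\cup S[1,t]$. For a *lag* $d\ge0$, a *$d$-reasoner* for $P$ reads $S$ once, in temporal order, and outputs $M_t[t-d,t]$ after reading time-point $t$. It cannot reread its output.

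Atoms outside $[1,t]$ are false in $M_t$. For a TD$^\rightarrow$ program, $M_t$ is the perfect model of $P\cup S$ restricted to $[1,t]$, so a $0$-reasoner performs exactly the task of STGmat. For a negation-free program, the models $M_t$ increase to the least model of $P\cup S$, since proofs are finite. In general, later input may retract facts of $M_t$.

Freezing the atoms later than $u\le t$ gives

$$M_t[1,u+K]\ \text{ is the perfect model of }\ P_{\le u}\cup S[1,u]\cup M_t(u,u+K].\tag{1}$$

Let $\Delta_t$ be the set of objects in $P$ and $S[1,t]$, and let $n_t=|\Delta_t|+2$. By safety, $M_t$ mentions only objects of $\Delta_t$. An object name occupies one memory word, and time-points are stored and reported relative to $t$. Hidden constants depend on $P$ and $d$.

**Example 1 (Future Dependencies).** The pattern from the introduction is expressed as follows.

$$\begin{aligned}
\mathit{suspect}(X,T)&\leftarrow \mathit{warning}(X,T).\\
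\mathit{suspect}(X,T)&\leftarrow \mathit{suspect}(X,T{+}1),\ \mathsf{not}\ \mathit{repair}(X,T{+}1).\\
\mathit{suspect}(Y,T)&\leftarrow \mathit{suspect}(X,T),\ \mathit{connected}(X,Y,T).\\
\mathit{suspect}(X,T)&\leftarrow \mathit{suspect}(X,T{-}1),\ \mathsf{not}\ \mathit{repair}(X,T).\\
\mathit{trusted}(X,T)&\leftarrow \mathit{device}(X,T),\ \mathsf{not}\ \mathit{suspect}(X,T).
\end{aligned}$$

Given $\mathit{connected}(a,b,2)$ and no repairs, a warning for $a$ at any $t\ge2$ yields $\mathit{suspect}(b,t)$, through a derivation that visits time-point $2$.

### 2.3 Streaming Trigger Graphs

We recall the definition of Mantenoglou (2026). Let $Q$ be a TD$^\rightarrow$ program. By copying extensional predicates into intensional ones, we may assume that each rule has only extensional or only intensional conditions.

**Definition 3 (Streaming Trigger Graph).** Consider an acyclic graph in which each node $v$ carries a rule and a time-point. If the rule has intensional conditions, $v$ has a *p-edge* from one node for each positive condition, and an *n-edge* from a set of nodes for each negated condition. These source nodes must have the head predicate and time-point required by the condition.

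The set $v(S)$ contains the heads of those instances of the rule, at the time-point of $v$, whose positive atoms belong to their sources and whose negated atoms belong to none of their sources. Rules with extensional conditions are evaluated on $S$. The graph is an *STG for $Q\cup S$* if $S\cup\bigcup_v v(S)$ is the perfect model of $Q\cup S$.

## 3 Tame Programs

An old fact can affect the present only through a past cycle, and new input can affect an old fact only through a future cycle. We restrict only the predicates for which both are possible.

**Definition 4 (Layers).** An intensional predicate is *upper* if it is not reachable from a past cycle. It is *core* if it is reachable from a past cycle and can reach a future cycle. All other predicates, including the extensional ones, are *lower*.

**Definition 5 (Tame Program).** $P$ is *tame* if every rule with a core head satisfies the following:

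- none of its core conditions is negated; and
- if it has two or more core conditions, none of them is mutually recursive with the head.

Tameness depends only on the skeleton. To test it in polynomial time, we find the components with past or future cycles using the Bellman–Ford algorithm, and then compute reachability.

Programs without future cycles have an empty core, and so do programs without past cycles. Both kinds are tame, which covers all of TD$^\rightarrow$. Programs whose rules have at most one intensional condition, never negated, are tame for arbitrary offsets.

**Example 2 (Example 1 cont'd).** Here $\mathit{suspect}$ is core and $\mathit{trusted}$ is upper, and the program is tame. Adding a rule that derives $\mathit{suspect}$ from two $\mathit{suspect}$ conditions would violate tameness.

We set $D=NK$.

**Lemma 2 (Layers).**

1. *Lower atoms depend only on lower atoms. Core atoms depend only on core and lower atoms.*
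2. *A lower atom with time-point $s$ has the same value, its* final value*, in all $M_t$ with $t\ge s+D$.*
3. *Consider a chain of dependencies that starts at time-point $s$, and in which every atom except possibly the last is upper. All its time-points are at least $s-D$.*

*Proof.* Being reachable from a past cycle is inherited along edges, and so is being unable to reach a future cycle. This gives item 1.

Every walk decomposes into cycles and a path of at most $N-1$ edges. A walk from a lower predicate contains no future cycle, so its weight is at most $(N-1)K$. Allowing for a last extensional condition, a lower atom at $s$ depends on nothing later than $s+D$. This gives item 2.

A walk through upper predicates contains no past cycle, so its weight is at least $-(N-1)K$. This gives item 3. ∎

## 4 Embedding Tame Programs in TD$^\rightarrow$

We fix a tame program $P$, a lag $d$ and a stream $S$, and set $W=d+D+K$. At each step, our translation re-evaluates the last $W$ time-points. The earlier core rules are replaced by a summary of what they would derive from later core facts.

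**Summarising the past.** A *clause* is a ground rule without negation, whose body is an ordered list. For $s\ge1$, take the ground instances of rules with a core head at time-point $s$ whose lower conditions hold under the final values. Let $C_s$ be the set of clauses obtained by deleting those conditions. We put $C_s=\emptyset$ for $s\le0$, and $C_{\le s}=\bigcup_{i\le s}C_i$.

**Definition 6 (Summary).** An *$s$-derivation* from a set of clauses is a finite ordered tree of core atoms. Nodes later than $s$ are leaves, called *open*. Every other node forms, with its children, a clause of the set. The *result* of the derivation is the clause whose head is the root and whose body lists the open leaves from left to right.

The *summary* $\Sigma_s$ is the set of results of $s$-derivations from $C_{\le s}$ with roots in $(s-K,s]$.

Body atoms of $\Sigma_s$ lie in $(s,s+K]$. Let $\mu\ge1$ bound the number of core conditions in a rule with a core head, and let $w=\mu^N$.

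**Lemma 3 (Summaries).**

1. *An $s$-derivation from $C_{\le s}$ has at most $w$ leaves.*
2. *Let $u\ge s$, and let $E$ be a set of clauses over core atoms, with heads in $(s,u]$ and body atoms later than $s-K$. For roots later than $s-K$, the $u$-derivations from $C_{\le s}\cup E$ and from $\Sigma_s\cup E$ have the same results.*
3. *Let $t\ge s+K+D$. Let $\theta$ be a map on objects that fixes each element of $\Delta_t$ and sends no other object into $\Delta_t$. Then $\theta$ maps each $C_i$ with $i\le s$ into itself, and $\Sigma_s$ into itself.*

*Proof.* For item 1, tameness implies that the children of a branching node lie outside the strongly connected component of that node. A path never returns to a component, so it has at most $N$ branching nodes. Each has at most $\mu$ children.

For item 2, take a derivation from $C_{\le s}\cup E$. Each maximal connected set of nodes with time-points at most $s$ forms, together with their children, an $s$-derivation from $C_{\le s}$. Its root is the root of the whole tree or a body atom of $E$, so it is later than $s-K$. We may thus contract this piece to a clause of $\Sigma_s$. Conversely, every use of $\Sigma_s$ can be expanded into its derivation.

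For item 3, $\theta$ maps rule instances to rule instances. A lower atom with time-point at most $s+K$ has its final value in $M_t$. Either $\theta$ fixes this atom, or both the atom and its image mention an object outside $\Delta_t$ and are false. Hence $\theta$ preserves each $C_i$, and therefore derivations and their results. ∎

**Example 3 (Example 1 cont'd).** Given $\mathit{connected}(a,b,2)$ and no repairs, every $\Sigma_s$ with $s\ge2$ contains $\mathit{suspect}(b,s)\leftarrow\mathit{suspect}(a,s{+}1)$. It also contains $\mathit{suspect}(x,s)\leftarrow\mathit{suspect}(x,s{+}1)$ for the infinitely many objects $x$ not yet seen.

To represent unseen objects, let $\kappa\ge1$ bound the number of object arguments of a predicate. We reserve $\nu=(w+1)\kappa$ *placeholders* $*_1,\dots,*_\nu$, which are objects occurring neither in $P$ nor in streams. Let $\Delta_t^*=\Delta_t\cup\{*_1,\dots,*_\nu\}$, and write $\Sigma|A$ for the clauses of $\Sigma$ whose objects all belong to $A$.

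**Lemma 4 (Placeholders).** *Let $t'\ge t\ge s+K+D$. Then $\Sigma_s|\Delta^*_{t'}$ consists of the clauses obtained from $\Sigma_s|\Delta^*_t$ by substituting objects of $\Delta^*_{t'}\setminus\Delta_t$ for the placeholders.*

*Proof.* Such substitutions preserve $\Sigma_s$ by Lemma 3(3). Conversely, a clause of $\Sigma_s$ has at most $\nu$ objects by Lemma 3(1). Rename those outside $\Delta_t$ injectively to placeholders. By Lemma 3(3), this gives a clause of $\Sigma_s|\Delta_t^*$, and undoing the renaming recovers the original clause. ∎

**Evaluating the window.** For $1\le u\le t$ and $s=u-W$, the *window program* $R_{u,t}$ consists of:

- the rules of $P_{\le u}$ with heads later than $s$;
- the clauses of $\Sigma_s|\Delta_t^*$; and
- the facts of $S(s,u]$, the lower facts of $M_t(s-K,s]$, and the facts of $M_t(u,u+K]$.

This program is stratified. A cycle through negation would have to stay within the lower or the upper layer, where all rules other than facts come from $P_{\le u}$.

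**Lemma 5 (Window).** *The perfect model of $R_{u,t}$ agrees with $M_t$ on the lower atoms in $(s,u]$ and on all atoms in $[u-d,u]$.*

*Proof.* We consider the three layers in turn.

*Lower atoms.* In $P_{\le t}\cup S[1,t]$, freeze all atoms outside $(s,u]$. The lower atoms in $(s,u]$, and everything they depend on, now have the same rules as in $R_{u,t}$.

*Core atoms.* Take the rules with core heads in $(s,u]$, and evaluate their lower conditions in $M_t$. Let $E$ contain the resulting clauses and the core facts of $M_t(u,u+K]$. Lower atoms up to $s+K$ have their final values in $M_t$. Thus, by (1) and Lemma 1, the core facts of $M_t[1,u+K]$ form the least model of $C_{\le s}\cup E$.

By Lemma 3(2), applied to $(u+K)$-derivations, those later than $s-K$ form the least model of $\Sigma_s\cup E$. This model mentions only objects of $\Delta_t$, so restricting $\Sigma_s$ to $\Delta_t^*$ does not change it. Hence $R_{u,t}$ and $M_t$ agree on the core atoms in $(s-K,u+K]$.

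*Upper atoms.* In both programs, freeze the lower atoms, the core atoms and the atoms later than $u$. By Lemma 2(3), an upper atom in $[u-d,u]$ now depends only on atoms in $[u-d-D,u+K]$. Since $u-d-D>s$, the two programs coincide on these atoms. ∎

**The translation.** For each predicate $p$ of $P$ and each *age* $i\in[-K,W+K]$, we introduce a *copy* $p^i$. The atom $p^i(\boldsymbol x,t)$ stands for $p(\boldsymbol x,t-i)$ as evaluated at step $t$. Copies that head no rule are empty.

Three auxiliary predicates describe the timeline, $\Delta_t$ and $\Delta_t^*$. Below, $\mathit{off}$ is an empty predicate, $o$ ranges over the objects of $P$, and $e$ ranges over its extensional predicates.

$$\begin{aligned}
\mathit{tick}(T)&\leftarrow\mathsf{not}\ \mathit{off}(T). & \mathit{seen}(o,T)&\leftarrow\mathit{tick}(T).\\
\mathit{seen}(X_j,T)&\leftarrow e^0(\boldsymbol X,T). & \mathit{seen}(X,T)&\leftarrow\mathit{seen}(X,T{-}1).\\
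\mathit{dom}(X,T)&\leftarrow\mathit{seen}(X,T). & \mathit{dom}(*_l,T)&\leftarrow\mathit{tick}(T).
\end{aligned}$$

For a rule $r$, we obtain $r^i$ by replacing every atom $q(\boldsymbol Y,T{+}k)$, including the head, by $q^{i-k}(\boldsymbol Y,T)$, and adding the condition $\mathit{tick}(T{-}i)$.

Clauses are stored as facts. A *pattern* is an expression $\gamma=(a_0\leftarrow a_1,\dots,a_m)$ with $m\le w$, where each $a_j$ has the form $p^i(\boldsymbol X,T)$ for a core predicate $p$ and an age $i\in[W-K,W+K]$. It is a *summary pattern* if the head has age in $[W,W+K)$ and the body atoms have ages in $[W-K,W)$.

For each sequence of copies that can occur in a pattern, we introduce two predicates. We write $\mathit{in}[\gamma](T)$ and $\mathit{der}[\gamma](T)$ for their atoms, whose object arguments are those of $\gamma$, concatenated. At step $t$, such a fact encodes the clause obtained from $\gamma$ by reading age $i$ as time-point $t-i$. Finally, $\mathit{Dom}(\gamma)$ abbreviates $\mathit{tick}(T)$ together with $\mathit{dom}(X,T)$ for every object variable $X$ of $\gamma$.

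> **Algorithm 1: Tame2TD**
>
> **Input:** a tame program $P$ and a lag $d$. **Output:** the program $P^\rightarrow$ with the following rules.
>
> 1. The rules for $\mathit{tick}$, $\mathit{seen}$ and $\mathit{dom}$.
> 2. $e^i(\boldsymbol X,T)\leftarrow e(\boldsymbol X,T{-}i)$, for extensional $e$ and $0\le i\le W+K$.
> 3. $p^i(\boldsymbol X,T)\leftarrow p^{i-1}(\boldsymbol X,T{-}1)$, for lower intensional $p$ and $W\le i\le W+K$.
> 4. $r^i$, for $r\in P$ and $0\le i<W$.
> 5. $\mathit{in}[\gamma](T)\leftarrow L,\mathit{Dom}(\gamma)$, for each $r\in P$ with a core head. Here $\gamma$ consists of the head and the core conditions of $r^W$, and $L$ lists its other conditions.
> 6. For each summary pattern $\gamma$ whose object arguments are placeholders or distinct variables $Y_j$:
> $$\mathit{in}[\gamma^+](T)\leftarrow\mathit{der}[\gamma](T{-}1),\ \bigwedge_j\mathit{seen}(Y_j,T{-}1),\ \bigwedge_{l\le\nu}\big(\mathit{dom}(V_l,T),\ \mathsf{not}\ \mathit{seen}(V_l,T{-}1)\big).$$
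> Here $\gamma^+$ raises all ages by one and replaces each $*_l$ by a new variable $V_l$.
> 7. $\mathit{der}[a\leftarrow a](T)\leftarrow\mathit{Dom}(a)$, for each core atom $a$ of age in $[W-K,W)$.
> 8. For all $m\ge0$ and lists $B_1,\dots,B_m$ such that each bracket below contains a pattern:
> $$\mathit{der}[a\leftarrow B_1\cdots B_m](T)\leftarrow\mathit{in}[a\leftarrow a_1,\dots,a_m](T),\ \bigwedge_{j\le m}\mathit{der}[a_j\leftarrow B_j](T).$$
> 9. $a\leftarrow\mathit{der}[a\leftarrow B](T),B$, for each summary pattern $a\leftarrow B$.

In lines 7–9, each named atom and each member of a list has its own distinct object variables. There are thus finitely many rules, up to renaming. Lines 5–6 supply the new clauses and the previous summary, lines 7–8 combine them into the next summary, and lines 4 and 9 evaluate the window.

**Theorem 1 (Tame2TD Correctness).** *Let $P$ be tame and $d\ge0$. Then $P^\rightarrow$ is a TD$^\rightarrow$ program. For every stream $S$, time-point $t$, predicate $p$ of $P$ and age $0\le i\le d$, the perfect model of $P^\rightarrow\cup S$ contains $p^i(\boldsymbol x,t)$ iff $p(\boldsymbol x,t-i)\in M_t$.*

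*Proof.* All rules are safe, and no offset is positive. The dependencies of offset zero respect the following order of groups: empty predicates; auxiliary predicates and extensional copies; other lower copies; $\mathit{in}$ and $\mathit{der}$; core copies; upper copies. Negation within a group occurs only among lower copies or among upper copies, through line 4. A cycle of these dependencies projects to a closed walk of weight zero in the graph of $P$, so it has no negated edge. Hence $P^\rightarrow$ is in TD$^\rightarrow$.

We prove two claims by induction on $t$, where $s=t-W$.

(a) At step $t$, the lower copies of ages $0,\dots,W+K$ agree with $M_t$.

(b) The $\mathit{der}$ facts over summary patterns at step $t$ encode exactly $\Sigma_s|\Delta_t^*$.

For $t=0$, all these sets are empty. Let $t\ge1$.

For (a), line 2 handles extensional predicates. Line 3 handles the other lower predicates at ages $i\ge W$, by the inductive hypothesis and Lemma 2(2), since $i-1\ge D$. At the remaining ages, line 4 reproduces the lower rules of $R_{t,t}$, and Lemma 5 applies.

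For (b), the lower conditions in line 5 have ages at least $W-K\ge D$, so they have their final values. By safety, a variable occurring only in these conditions takes its value in $\Delta_t$. Line 5 therefore produces exactly $C_s|\Delta_t^*$. By the inductive hypothesis and Lemma 4, line 6 produces exactly $\Sigma_{s-1}|\Delta_t^*$.

Lines 7–8 compute the results of the $s$-derivations from these clauses that have at most $w$ open leaves. Apply Lemma 3(2) to $\Sigma_{s-1}$ and $E=C_s$. It shows that every such result with its root in $(s-K,s]$ belongs to $\Sigma_s|\Delta_t^*$. Conversely, it shows that each clause of $\Sigma_s|\Delta_t^*$ has an $s$-derivation from $\Sigma_{s-1}\cup C_s$. This derivation and its subtrees have at most $w$ open leaves by Lemma 3(1). Send every object outside $\Delta_t^*$ to $*_1$. By Lemma 3(3), we obtain a derivation over $\Delta_t^*$ with the same result. This proves (b).

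By (a) and (b), the rules that define the copies at step $t$ evaluate $R_{t,t}$. Line 9 supplies its summary clauses, and the empty copies of negative age represent $M_t(t,t+K]=\emptyset$. The theorem follows from Lemma 5. ∎

## 5 Bounded Streaming Trigger Graphs

By Theorem 1, we could run STGmat on $P^\rightarrow$, but its graph need not stay small. In Example 7 of Mantenoglou (2026), it retains a node for each time-point at which a device may have become safe, because these nodes express incomparable queries. We avoid such growth by creating a node only when it contributes a new fact. The first node to hold a fact is its *owner*.

> **Algorithm 2: BSTGmat**
>
> **Input:** a TD$^\rightarrow$ program $Q$ with offsets in $[-K_Q,0]$, and a stream $S$.
>
> Stratify the predicates of $Q$ using its conditions of offset zero, and set $I:=\emptyset$. For $t=1,2,\dots$:
>
> 1. Add $S[t,t]$ to $I$.
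> 2. Process the strata in increasing order. While some rule $r$ of the current stratum has an instance at $t$ whose body holds in $I$ and whose head is not in $I$:
>    - Create a node $v$ with rule $r$ and time-point $t$.
>    - For each positive intensional condition of the instance, add a p-edge from its owner.
>    - For each negated intensional condition, add an n-edge from all nodes with its predicate and time-point.
>    - Compute and store $v(S)$. Make $v$ the owner of the facts in $v(S)\setminus I$, and add them to $I$.
> 3. Output $I[t,t]$. Forget the nodes and facts with time-points at most $t-K_Q$.

**Theorem 2 (BSTGmat Correctness and Complexity).** *For every TD$^\rightarrow$ program $Q$ and stream $S$, the nodes created by Algorithm 2 form an STG for $Q\cup S$. Step $t$ uses $n_t^{O(1)}$ time and memory. Consequently, every tame program has, for every $d$, a $d$-reasoner with these bounds.*

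*Proof.* We use induction on time-points, on strata within a time-point, and on node creation within a stratum. A negated condition refers to an extensional predicate, an earlier time-point or a lower stratum. In the last two cases, the sources of its n-edge together hold exactly the true facts for its predicate and time-point. The sources of p-edges hold only true facts. Hence every new node holds only true facts.

A new node holds the head of the instance that caused its creation, so it owns at least one fact. There are $n_t^{O(1)}$ possible facts at time-point $t$, so the loop creates at most that many nodes and terminates. On termination, $I$ is closed under the rules of the stratum at $t$, and thus contains all their true facts. Forgotten nodes and facts are too old to match any later condition.

Only $K_Q+1$ time-points are in memory, each with $n_t^{O(1)}$ nodes and facts. Finding an instance and evaluating a node each require inspecting $n_t^{O(1)}$ substitutions.

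For a tame program $P$, we apply the algorithm to $P^\rightarrow$, which has only $\nu$ additional objects, and use Theorem 1. ∎

New input may also change facts that are older than any fixed lag. We can report these changes too, provided that we keep an archive whose size grows with $t$. The unchanged part of the history does not have to be examined.

**Theorem 3 (Full Materialisation).** *Let $P$ be tame. With an archive of size $t\cdot n_t^{O(1)}$, the whole of $M_{t-1}$ can be updated to $M_t$, and all insertions and retractions reported, in worst-case time*

$$n_t^{O(1)}\cdot\big(1+|M_t\,\triangle\,M_{t-1}|\big).$$

*Proof.* Run the reasoner of Theorem 2 with $d=0$. For each $u$, archive the facts of the current model at $u$, the set $\Delta_u$, and the summary $\Sigma_{u-W}|\Delta_u^*$. The summary is available by claim (b) in the proof of Theorem 1.

At step $t$, compute $M_t[u,u]$ for $u=t,t-1,\dots$ by evaluating $R_{u,t}$, as justified by Lemma 5. All parts of this program are available. Its summary is given by Lemma 4. Its lower facts up to $u-W$ were already final in $M_{t-1}$, and its facts later than $u$ have just been computed. It suffices to ground its rules over $\Delta_t^*$, so each round takes time $n_t^{O(1)}$.

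Stop after time-point $1$, or as soon as $K$ consecutive rounds have changed nothing. In the latter case, $M_t$ and $M_{t-1}$ agree on an interval $(u,u+K]$ with $u\le t-1$. By (1), they also agree on $[1,u]$. If $c$ time-points change, there are at most $K(c+1)$ rounds. ∎

## 6 Programs That Are Not Tame

We now show that neither requirement of Definition 5 can be relaxed for any skeleton.

**Definition 7 (Canonical Program).** The *canonical program* $P^\circ$ of a skeleton has a rule $p(X,T)\leftarrow e_p(X,T)$ for each of its predicates $p$. For each rule $r$ of the skeleton, it has the rule

$$p_0(X_0,T)\leftarrow e_r(X_0,\dots,X_m,T),\ [\mathsf{not}]\,p_1(X_1,T{+}k_1),\dots,[\mathsf{not}]\,p_m(X_m,T{+}k_m),$$

with the predicates, signs and offsets of $r$. The predicates $e_p$ and $e_r$ are new and extensional.

The program $P^\circ$ has the given skeleton, and its intensional predicates have just one object argument.

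**Theorem 4 (Lower Bound).** *For every skeleton that is not tame, there is a lag $d$ with the following property. For infinitely many $n$, every $d$-reasoner for $P^\circ$ needs $\Omega(t)$ bits of memory on some stream with $n$ objects and length $t=2^{\Theta(n)}$. This also holds for randomised reasoners whose output at each step is correct with probability at least $2/3$.*

*Proof.* The first part of the stream will encode a family of sets, and the last part will ask whether a given set belongs to that family.

*Choosing walks.* We distinguish two cases. In both, $p$ lies on a past cycle and $f$ lies on a future cycle. Traversing these cycles twice gives a closed walk $\pi^-$ at $p$ of weight $-\alpha<0$, and a closed walk $\pi^+$ at $f$ of positive weight. Each has an even number of negated edges.

- **Case A:** some negated edge joins two core predicates. Choose $p$, $f$ and a walk from $p$ to $f$ through this edge. Split the walk just after its *first* negated edge into $\pi_1$ and $\pi_2$.
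- **Case B:** there is no such edge. Then some rule has a core head $h$, a condition mutually recursive with $h$, and another core condition with predicate $g$. Choose $p$, $f$, a walk $\pi_1$ from $p$ to $h$, and a walk $\pi_2$ from $g$ to $f$. Also choose a closed walk $\rho$ at $h$ that starts with the edge of the recursive condition. All these walks lie in the core, so they have no negated edges.

By prepending $\pi^-$ to $\pi_1$ or appending $\pi^+$ to $\pi_2$ where necessary, we make both walks non-empty. Fix an integer $c>K(|\pi|+1)$ for all the chosen walks $\pi$, and let $d=2c$.

*Links.* Our streams contain $e_q(\mathit{yes},\tau)$ for all $q$ and all $\tau\in[1,t]$. The object $\mathit{no}$ is never the first argument of a stream fact. Thus $q(\mathit{yes},\tau)$ is true and $q(\mathit{no},\tau)$ is false. A fact over $e_r$ enables one instance of $r$. By using $\mathit{yes}$ in positive conditions and $\mathit{no}$ in negated ones, we can make any of its conditions trivially true.

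Let $\pi$ be a chosen walk from $q$ to $q'$ of weight $k$. A *$\pi$-link* from an object $x$ to an object $y$ has $|\pi|-1$ private objects, one for each inner position of $\pi$. To *activate* it at $\tau\in[c,t-c]$, we enable one instance per edge, leading from $q(x,\tau)$ through the private objects to $q'(y,\tau+k)$. All other conditions of these instances are made trivially true.

An inner atom determines both its link and $\tau$, so it has only one enabled rule. The link therefore acts as the rule

$$q(x,\tau)\leftarrow[\mathsf{not}]\,q'(y,\tau+k),$$

with negation iff $\pi$ has an odd number of negated edges. It involves only time-points at distance less than $c$ from $\tau$.

*The streams.* Let $\ell\ge2$ be even. Let $A_1,\dots,A_m$ be the subsets of $\{1,\dots,\ell\}$ of size $\ell/2$, so that $m\ge2^\ell/(\ell+1)$. Put

$$\tau_j=c(\ell+2)+j\alpha,\qquad s=\tau_m+c(\ell+2),\qquad t=s+2c.$$

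For $U\subseteq\{1,\dots,m\}$ and $B\subseteq\{1,\dots,\ell\}$, we build a stream with three components.

First, for each $i\le\ell$, a $\pi^+$-link from the object $i$ to itself is activated at all $\tau\in[c,s]$. We add $e_f(i,\tau)$ for $i\in B$ and $\tau\in(s,t]$. Following these links beyond $s$ shows that, for $\tau\in[c,s]$, the atom $f(i,\tau)$ is true iff $i\in B$.

Second, a $\pi^-$-link from an object $o$ to itself is activated at all $\tau\in[c,s+c]$.

Third, for each $j\in U$, we attach a *gadget* to $p(o,\tau_j)$. It begins with a $\pi_1$-link from $o$ to an object $y_1$, activated at $\tau_j$. Each further link is activated at the time-point of the atom from which it continues.

- In Case A, we continue with a $\pi_2$-link from $y_1$ to $i$ for each $i\in A_j$. The gadget computes the negation of their disjunction. It fires iff $A_j\subseteq B$ when $\pi_2$ has an odd number of negated edges, and iff $A_j\cap B=\emptyset$ otherwise.
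- In Case B, we continue with $\rho$-links from $y_i$ to $y_{i+1}$ for $i=1,\dots,\ell$, and make the last atom true by an $e_h$ fact. For $i\in A_j$, the $g$-condition in the first instance of the $i$-th link receives an object $z_i$ instead of $\mathit{yes}$. From this condition we continue with a $\pi_2$-link from $z_i$ to $i$. The gadget fires iff $A_j\subseteq B$.

Gadget $j$ stays within distance $c(\ell+1)$ of $\tau_j$, and hence within $[c,s]$. All gadgets use the same objects. However, gadget $j$ uses each of its inner objects only at $\tau_j$ plus a shift that depends on the object alone. Different gadgets therefore share no inner atom.

*Conclusion.* Since $\alpha<c$, we can choose $\tau^*\in(s,s+c]$ congruent to $\tau_1$ modulo $\alpha$. Following the $\pi^-$-links shows that $p(o,\tau^*)\in M_t$ iff some gadget fires. A $d$-reasoner reports this at step $t$.

Given $j$, take $B=A_j$, or its complement in the even subcase of Case A. No set $A_{j'}$ with $j'\ne j$ is contained in $A_j$, so $p(o,\tau^*)$ holds iff $j\in U$.

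The prefix $S[1,s]$ does not depend on $B$, and the rest of the stream does not depend on $U$. After step $s$, a deterministic reasoner must therefore be in different states for different sets $U$, which takes $\Omega(m)$ bits. For randomised reasoners, we use the one-way lower bound for the index problem (Kremer et al. 1999): a message from the holder of $U$ that lets the holder of $j$ decide $j\in U$ with probability $2/3$ needs $\Omega(m)$ bits in the worst case.

Finally, the streams have $\Theta(\ell)$ objects and length $t=\Theta(m)$. ∎

**Corollary 1 (Dichotomy).** *For a skeleton with no zero-weight closed walk through a negated edge, the following are equivalent.*

1. *The skeleton is tame.*
2. *Every program with this skeleton has, for every $d$, a TD$^\rightarrow$ translation with the property in Theorem 1.*
3. *Every such program has, for every $d$, a $d$-reasoner using $n_t^{O(1)}$ memory and time per step.*
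4. *Every such program has, for every $d$, a $d$-reasoner using $2^{o(n_t)}$ memory.*

*Proof.* Theorem 1 gives $1\Rightarrow2$, and Theorem 2 gives $2\Rightarrow3$. The implication $3\Rightarrow4$ is immediate, and Theorem 4 gives $4\Rightarrow1$. ∎

An individual program may be easy although its skeleton is not tame. However, no effective criterion can recognise exactly the easy programs.

**Proposition 1 (Undecidability).** *It is undecidable whether, given $P$ and $d$, there is a $d$-reasoner for $P$ using $n_t^{O(1)}$ memory.*

*Proof.* Containment of Datalog queries is undecidable (Shmueli 1993). Given queries $q_1,q_2$ with disjoint intensional predicates, append $T$ to all their atoms and add the rule $\mathit{on}(T)\leftarrow q_1(\boldsymbol X,T),\mathsf{not}\ q_2(\boldsymbol X,T)$. Take $P^\circ$ and $d$ from Theorem 4, on new predicates, and include each rule of $P^\circ$ with the extra condition $\mathit{on}(T)$.

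If $q_1$ is contained in $q_2$, these last rules never fire, and Theorem 2 applies to the rest. Otherwise, add a fixed counterexample to containment at every time-point of the streams in Theorem 4. The lower bound then applies. ∎

If the objects are known in advance, exponential memory suffices without tameness.

**Proposition 2 (Fixed Domain).** *If all objects belong to a given set of size $n\ge2$, every program has, for every $d$, a $d$-reasoner using $2^{n^{O(1)}}$ memory.*

*Proof.* Ground over the given objects, and take $K>d$. After step $u$, we store a table $\Phi_u$. For each set $J$ of facts in $(u,u+K]$, it records the facts in $(u-K,u]$ of the perfect model of $P_{\le u}\cup S[1,u]\cup J$. The table has size $2^{n^{O(1)}}$, and $\Phi_u(\emptyset)$ contains the required output. All entries of $\Phi_0$ are empty.

To compute $\Phi_u(J)$, let $M$ be this perfect model, and let $X^*$ be its intensional facts at $u$. For a set $X$ of intensional facts at $u$, let $M_X$ be the perfect model of $P_{\le u-1}\cup S[1,u]\cup X\cup J$. We can obtain $M_X[u-K,u+K]$ from $\Phi_{u-1}$, and $M_{X^*}=M$ by Lemma 1. It thus suffices to find $X^*$.

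Assign levels to the predicates so that a walk of weight zero never ends above its starting level, and ends strictly below it if it contains a negated edge. This is possible by the assumption in Section 2.2. Start with $X=\emptyset$ and process the levels $i$ in increasing order. Repeatedly add to $X$ the level-$i$ heads of instances at $u$ whose bodies hold in $M_X$.

Suppose that $X\subseteq X^*$ and that these sets agree below level $i$. Let $Z$ be the set of atoms on which the level-$i$ atoms at $u$ depend. An atom negated in a rule with head in $Z$ depends on no intensional atom at $u$ of level $i$ or higher. It thus has the same value in $M_X$ as in $M$.

Evaluating these negations gives a negation-free program $\Pi$ on $Z$ with least model $M\cap Z$. Replacing its rules for intensional atoms at $u$ by $X\cap Z$ gives least model $M_X\cap Z$. Hence $M_X\cap Z\subseteq M$, and every added fact belongs to $X^*$. When nothing more can be added, $M_X\cap Z$ is closed under $\Pi$. Then $X$ and $X^*$ agree on level $i$ as well. ∎

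**Example 4 (Unknown Objects).** Proposition 2 fails if $n$ counts only the objects seen so far. Consider this program, which is not tame:

$$\begin{aligned}
g(X,A,Y,T)&\leftarrow\mathit{edge}(X,A,Y,T).\qquad g(X,A,Y,T)\leftarrow g(X,A,Y,T{+}1).\\
\mathit{at}(X,T)&\leftarrow\mathit{start}(X,T).\\
\mathit{at}(Y,T)&\leftarrow\mathit{at}(X,T{-}1),\ \mathit{letter}(A,T),\ g(X,A,Y,T).
\end{aligned}$$

After $\mathit{start}(o,1)$, let the stream spell a binary word at time-points $2,\dots,t-1$. At $t$, let it supply a path from $o$ through new objects, labelled by another word of that length. The end of the path satisfies $\mathit{at}$ at $t-1$ iff the words are equal. A deterministic $1$-reasoner thus needs $\Omega(t)$ bits after seeing only three objects.

## 7 Summary, Related and Further Work

We extended STG-based materialisation from forward-propagating to tame programs, evaluated on the timeline read so far. For a fixed program, the cost of a step is polynomial in the number of objects and independent of the length of the stream. No larger class of skeletons admits this guarantee.

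The closest work is that of Mantenoglou (2026), from which we take TD$^\rightarrow$ and STGs. Ronca et al. (2018b) showed that a bounded window of materialised facts suffices for negation-free forward-propagating programs. Algorithm 2 applies this idea to STGs; the extension to future dependencies comes from Theorem 1. For such dependencies, Ronca et al. (2018a; 2022) study when a fixed delay and window exist, which tame programs do not require. Cruz-Filipe et al. (2019) compute answers with premises about future input, and prove termination of their preprocessing for restricted queries, such as connected non-recursive ones. Our summary clauses also have future premises, but these are intensional and lie within $K$ time-points of the cut.

Weighted dependency graphs are standard for the monitoring language Lola, whose *efficiently monitorable* specifications have no future cycles (D'Angelo et al. 2005). Lemma 2(2) is the counterpart of their delay bound. Our classification also covers graphs in which the two kinds of cycle interact.

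Chomicki (1995) introduced bounded history encodings for past temporal logic. Borgwardt et al. (2015) eliminate or encode future operators over finite histories, for temporal queries without recursive rules. Toman (2003) contrasted past and future fixpoints with respect to bounded encodings, and Example 4 illustrates the same obstacle. Arasu et al. (2004) and Schiff and Özçep (2020) give bounded-memory criteria for non-recursive queries. Artale et al. (2025) study the offline data complexity of linear temporal Datalog.

Our summaries, and the tables in Proposition 2, adapt the crossing tables of Shepherdson (1959). Collapsing unseen objects by a homomorphism appears in Ronca et al. (2018a). Storing a family of sets in a prefix is familiar from lower bounds for alternating automata (Chandra et al. 1981). To our knowledge, the tameness criterion, the translation, the update bound of Theorem 3 and the lower bound for every remaining skeleton are new.

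Our bounds concern data complexity. The width $w$ can be exponential in the size of $P$, so $P^\rightarrow$ can be very large, although $w=1$ when core rules have at most one core condition. We have not implemented the translation. We also leave open which skeletons, over unknown objects, admit memory bounded by some function of $n_t$, and how the classification changes for out-of-order streams.

## AI Declaration

This paper, including its proofs, was produced by an AI system.
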